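# Gradient Descent Finds a Nearly Closest Solution Regardless of Conditioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—An overparameterized model can fit its training data in many ways, and gradient descent is expected to select a fit that is almost as close to the initialization as possible. For nonlinear least squares, Oymak established this up to a factor of ten times the condition number of the Jacobian, provided that the Jacobian moves by at most a fraction ρ = 1/6 of its smallest singular value. We show that under the same assumptions the factor is below 1.13, whatever the condition number. For small ρ, the worst-case factor is 1 + 2ρ² + O(ρ³), and the coefficient 2 is exact. With a suitable step size, the worst-case factor is of order 1/(1 − 2ρ²) for all ρ < 1/√2. Beyond this threshold, no step size guarantees convergence. The results require no smoothness of the Jacobian, and we extend the distance guarantee to stochastic gradient descent and ReLU networks.**

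## I. Introduction

Let $(x_i,y_i)_{i=1}^n$ be training examples in $\mathbb R^d\times\mathbb R$, and let $f(x,\theta)$ be a model with parameter $\theta\in\mathbb R^p$. Stack the predictions into $f(\theta)\in\mathbb R^n$ and the labels into $y\in\mathbb R^n$. We consider the problem

$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta):=\tfrac12\|y-f(\theta)\|^2. \tag{1}$$

If $\mathcal J(\theta)\in\mathbb R^{n\times p}$ denotes the Jacobian of $f$, gradient descent with step size $\eta>0$ reads

$$\theta_{\tau+1}=\theta_\tau+\eta\,\mathcal J(\theta_\tau)^Tr_\tau,\qquad r_\tau=y-f(\theta_\tau). \tag{2}$$

We call $\theta$ a *solution* if $f(\theta)=y$. When $p>n$ there are typically infinitely many solutions, and the nearest ones lie at distance

$$D=\inf\{\|\theta-\theta_0\| : f(\theta)=y\}$$

from the initialization. Our subject is the ratio $\|\theta_\infty-\theta_0\|/D$, where $\theta_\infty$ is the limit of (2).

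Oymak [10, Theorem 1], building on work with Soltanolkotabi [12], bounded this ratio without assuming a smooth Jacobian. Suppose that $\sigma_{\min}(\mathcal J(\theta_0))\ge\sigma$, that $\|\mathcal J(\theta)\|\le\beta$, and that $\mathcal J$ stays within $\sigma/6$ of its initial value on a sufficiently large ball. Then gradient descent converges to a solution, and the ratio is at most $10\beta/\sigma$. For the one-hidden-layer network

$$f(x,W)=v^T\phi(Wx),\qquad W\in\mathbb R^{k\times d},\quad v\in\mathbb R^k, \tag{3}$$

the standard estimates of $\beta$ and $\sigma$ make this factor at least of order $\sqrt{n/d}$. The guarantee therefore weakens as the dataset grows.

We show that the condition number plays no role. Under the hypotheses of [10], the ratio is less than $1.13$ (Theorem 1). For small steps we locate its worst case between $1.0588$ and $1.0598$ (Theorems 2 and 3). We also raise the admissible deviation from $\sigma/6$ to any value below $\sigma/\sqrt2$, and prove that this threshold is sharp. Section IV treats stochastic updates and the network (3).

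## II. Related works

**Distance to the initialization:** The closest works are [10], [12], [13]. They bound the distance traveled by a multiple of $\|r_0\|/\sigma$. Comparing with $D\ge\|r_0\|/\beta$ gives a ratio of order $\beta/\sigma$. The path length bound of Gupta, Balakrishnan and Ramdas [7] for smooth Polyak–Łojasiewicz losses has the same order. They also show that, even for quadratics, the length of the path can exceed $D$ by a factor of order $\sqrt{\log(\beta/\sigma)}$. Hence no estimate of the path length can yield a ratio free of the condition number.

**Comparison with the linearized model:** The works [3], [4], [11] couple gradient descent to its linearization. They need a Lipschitz Jacobian or a deviation that shrinks with the condition number. A similar analysis of very wide ReLU networks appears in [1]. Azizan, Lale and Hassibi [2] show that stochastic mirror descent asymptotically finds the closest solution as $D\to0$, assuming among other things bounded Hessians. We allow a deviation that is a fixed fraction of $\sigma$ and assume nothing about second derivatives. To our knowledge, no earlier bound in this setting is independent of $\beta/\sigma$.

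**Borrowed ideas:** Tracking the distance to a fixed solution is classical for the Landweber iteration [8]. There, a tangential cone condition makes this distance monotone, whereas our assumptions do not. Our existence argument is that of Graves [6]. Our counterexamples change a derivative along an orbit, in the spirit of Franks' lemma [5]. For stochastic updates we use the distance to the solution set as a potential, following the aiming condition of [9].

## III. Overparameterized Optimization without a Condition Number

It helps to look first at $f(\theta)=X\theta$. Every update lies in the row space of $X$, so gradient descent projects $\theta_0$ onto the solution set and the ratio is one. The estimates $\|r_0\|/\beta\le D\le\|r_0\|/\sigma$ cannot detect this, because they ignore the direction of the updates. For nonlinear models we will accordingly control the movement *orthogonal to the initial row space*.

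Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The only regularity we need is the identity

$$f(\theta')-f(\theta)=\mathcal J[\theta,\theta'](\theta'-\theta),\qquad \mathcal J[\theta,\theta']:=\int_0^1\mathcal J(\theta+t(\theta'-\theta))\,dt. \tag{4}$$

It holds for continuously differentiable $f$. It also holds for (3) with the ReLU activation and the convention $\phi'(t)=\mathbf 1\{t\ge0\}$.

Write $J_0=\mathcal J(\theta_0)$, and let $\mathcal B$ be the closed ball of radius $R\in(0,\infty]$ around $\theta_0$. The first two assumptions bound the singular values.

**Assumption 1.** *There is $\sigma>0$ such that $\|J_0^Tu\|\ge\sigma\|u\|$ for all $u\in\mathbb R^n$.*

**Assumption 2.** *The bound $\|\mathcal J(\theta)\|\le\beta$ holds on $\mathcal B$.*

The third measures the nonlinearity by a dimensionless number $\rho\in(0,1)$.

**Assumption 3.** *The bound $\|\mathcal J(\theta)-J_0\|\le\varepsilon:=\rho\sigma$ holds on $\mathcal B$.*

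Our main result is the following.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider either of the two cases*

*(i) $\rho<1/3$, $\ \eta\le1/\beta^2$, $\ c:=(1-3\rho)\sigma$;*

*(ii) $\rho<1/\sqrt2$, $\ \eta\le(1-2\rho^2)/(6\beta^2)$, $\ c:=(1-2\rho^2)\sigma/7$.*

*Set*

$$\mu=c(c+2\varepsilon),\qquad \Gamma=\frac{\rho+\varepsilon/c}{\sqrt{1-\rho^2}},$$

*and suppose that $R\ge2(1+\varepsilon/c)D$. Then the iterates (2) stay in $\mathcal B$ and converge to a solution $\theta_\infty$. For every nearest solution $\theta^*$,*

$$\|r_\tau\|\le(1-\eta\mu)^\tau\|r_0\|, \tag{5}$$

$$\|\theta_\infty-\theta_0\|\le\sqrt{1+\Gamma^2}\,D,\qquad \|\theta_\infty-\theta^*\|\le\Gamma D. \tag{6}$$

The constant $\Gamma$ depends on $\rho$ alone. In case (i), $\sqrt{1+\Gamma^2}=1+2\rho^2+O(\rho^3)$. In case (ii), with $\chi=1-2\rho^2$,

$$\chi^2(1+\Gamma^2)=\chi^2+\frac{(7+\chi)^2(1-\chi)}{1+\chi}\le\chi^2+49(1-\chi)\le49,$$

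so the ratio is at most $7/(1-2\rho^2)$.

One need not know in advance that a solution exists. By Lemma 1(a) below, it suffices to check the condition on $R$ with $\|J_0^\dagger r_0\|/(1-\rho)$ in place of $D$. In the notation of [10], where $\sigma=2\alpha$ and $\rho=1/6$, case (i) compares as follows.

| | [10, Theorem 1] | Theorem 1 |
|---|---|---|
| Required radius | $5\lVert r_0\rVert/\alpha$ | $8D/3\le1.6\lVert r_0\rVert/\alpha$ |
| Contraction factor | $1-\eta\alpha^2/4$ | $1-5\eta\alpha^2/3$ |
| Distance ratio | $5\beta/\alpha$ | $\sqrt{44/35}<1.13$ |

**Geometry of the solution set:** Let $P$ be the orthogonal projection onto the row space of $J_0$. Put $Q=I-P$ and $\psi=\arcsin\rho$. By (4), the map $h(\theta)=f(\theta)-J_0\theta$ is $\varepsilon$-Lipschitz on $\mathcal B$. The next lemma uses only this fact and Assumption 1.

**Lemma 1.** *(a) Let $\ell=\|J_0^\dagger(y-f(\theta))\|/(1-\rho)$. If the ball of radius $\ell$ around $\theta$ lies in $\mathcal B$, then it contains a solution $z$ with $Q(z-\theta)=0$.*

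*(b) Suppose $D<R$. Let $\theta^*$ be a nearest solution and let $z\in\mathcal B$ be any solution. With $w=\|Q(z-\theta_0)\|$,*

$$\|P(z-\theta_0)\|\cos\psi-w\sin\psi\le D, \tag{7}$$

$$\max\big\{\|z-\theta_0\|^2-D^2,\ \|z-\theta^*\|^2\big\}\le\frac{(\rho D+w)^2}{1-\rho^2}. \tag{8}$$

*Proof.* (a) The map

$$u\mapsto J_0^\dagger\big(y-f(\theta)-h(\theta+u)+h(\theta)\big)$$

sends $\{u: Qu=0,\ \|u\|\le\ell\}$ into itself and is a $\rho$-contraction. Multiplying its fixed point equation by $J_0$ gives $f(\theta+u)=y$.

(b) Let $e$ be the difference of two solutions in $\mathcal B$. Then $\sigma\|Pe\|\le\|J_0e\|\le\varepsilon\|e\|$, so

$$\|Pe\|\le\|Qe\|\tan\psi,\qquad \|e\|\le\|Qe\|/\cos\psi. \tag{9}$$

The function $e\mapsto\|Pe\|\cos\psi-\|Qe\|\sin\psi$ is 1-Lipschitz, and it is nonpositive at $z-\theta^*$. This proves (7). It follows that

$$\|z-\theta_0\|^2\le\frac{(D+\rho w)^2}{1-\rho^2}+w^2=D^2+\frac{(\rho D+w)^2}{1-\rho^2}.$$

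For the remaining bound, let $u_*=P(\theta^*-\theta_0)$ and $w_*=Q(\theta^*-\theta_0)$. For small $t>0$, part (a) applies at $\theta^*-tw_*$ and gives a solution $z'\in\mathcal B$ with $Q(z'-\theta_0)=(1-t)w_*$. By (9),

$$\|u_*\|^2+\|w_*\|^2\le\|z'-\theta_0\|^2\le\big(\|u_*\|+t\|w_*\|\tan\psi\big)^2+(1-t)^2\|w_*\|^2.$$

Comparing first-order terms in $t$ gives $\|w_*\|\le\|u_*\|\tan\psi$, that is, $\|w_*\|\le\rho D$. Now apply (9) to $e=z-\theta^*$. □

**The accumulated residual:** Since $QJ_0^T=0$, a step moves $Q\theta_\tau$ by at most $\varepsilon\eta\|r_\tau\|$. We therefore want to bound $\eta\sum_\tau\|r_\tau\|$ by a multiple of $D/\sigma$. Summing (5) would lose a factor $\beta/\sigma$. We avoid the loss by combining the decay of the residual with an inequality for the distance to a solution.

**Lemma 2.** *In case (i) or (ii), let $\theta,\theta_+\in\mathcal B$ be consecutive iterates with residuals $r,r_+$, and let $z\in\mathcal B$ be a solution. Put $s=\eta\|r\|$, $\ell=\|\theta-z\|$ and $\ell_+=\|\theta_+-z\|$. Then*

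$$\|r_+\|\le\|r\|-\mu s, \tag{10}$$

$$\ell^2\ge\ell_+^2-4\varepsilon s\ell_++2s\|r_+\|+c^2s^2. \tag{11}$$

*Proof.* We may assume $r\ne0$. Let $\gamma=\eta\beta^2\le1$ and $M=\mathcal J[\theta,\theta_+]$. By convexity, $\|M\|\le\beta$ and $\|M-J_0\|\le\varepsilon$. Choose $\tilde r$ with $\|\tilde r\|=\|r\|$ and $\langle\tilde r,r_+\rangle=\|r\|\|r_+\|$, and set

$$g=\mathcal J(\theta)^Tr,\qquad \bar g=M^Tr,\qquad q=M^T\tilde r.$$

These three vectors have norm at least $(\sigma-\varepsilon)\|r\|$. Moreover $\|g-\bar g\|\le2\varepsilon\|r\|$ and $\|q-\bar g\|\le\beta\|\tilde r-r\|$. From $r_+=r-\eta Mg$ we obtain

$$2\|r\|\|r_+\|=2\|r\|^2-\|\tilde r-r\|^2-2\eta\langle q,g\rangle\le2\|r\|^2-\eta H, \tag{12}$$

where $H=\gamma^{-1}\|q-\bar g\|^2+2\langle q,g\rangle$. Thus (10) follows once we show $H\ge2\mu\|r\|^2$.

In case (i) we have $\sigma-\varepsilon=c+2\varepsilon$, and

$$\begin{aligned}H&\ge\|q\|^2+\|\bar g\|^2+2\langle q,g-\bar g\rangle\\ &\ge(\|q\|-2\varepsilon\|r\|)^2-4\varepsilon^2\|r\|^2+\|\bar g\|^2\\ &\ge\big(c^2-4\varepsilon^2+(c+2\varepsilon)^2\big)\|r\|^2=2\mu\|r\|^2.\end{aligned} \tag{13}$$

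In case (ii), let $a=J_0^Tr$ and $\chi=1-2\rho^2$. Both $g$ and $\bar g$ are within $\rho\|a\|$ of $a$. Hence $\|g\|^2\le3\|a\|^2$ and

$$2\langle g,\bar g\rangle=\|g+\bar g-a\|^2+\|a\|^2-\|g-a\|^2-\|\bar g-a\|^2\ge\chi\|a\|^2.$$

Completing the square in $q-\bar g$ gives

$$H\ge2\langle g,\bar g\rangle-\gamma\|g\|^2\ge\tfrac12\chi\sigma^2\|r\|^2.$$

This suffices, because $\mu\le(1/49+\sqrt2/7)\chi\sigma^2<\chi\sigma^2/4$.

We turn to (11). Since $r_+=\mathcal J[\theta_+,z](z-\theta_+)$,

$$\langle g,z-\theta_+\rangle\ge\langle r,r_+\rangle-2\varepsilon\|r\|\ell_+=\|r\|^2-\eta\langle\bar g,g\rangle-2\varepsilon\|r\|\ell_+.$$

Insert this into $\ell^2-\ell_+^2=2\eta\langle g,z-\theta_+\rangle+\eta^2\|g\|^2$, and bound $2\|r\|^2$ from below by (12). The result is

$$\ell^2-\ell_+^2+4\varepsilon s\ell_+-2s\|r_+\|\ge\eta^2\Big[\gamma^{-1}\|q-\bar g\|^2+2\langle q-\bar g,g\rangle+\|g\|^2\Big].$$

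In case (i), the bracket is at least $\|q+g-\bar g\|^2\ge c^2\|r\|^2$. In case (ii), it is at least

$$(1-\gamma)\|g\|^2\ge\tfrac56(1-1/\sqrt2)^2\sigma^2\|r\|^2\ge\tfrac1{49}\sigma^2\|r\|^2\ge c^2\|r\|^2.$$

This proves (11). □

The two inequalities combine by induction backwards in time.

**Lemma 3.** *In case (i) or (ii), suppose $\theta_0,\dots,\theta_T\in\mathcal B$, and let $z\in\mathcal B$ be a solution. Then, for $0\le\tau\le T$,*

$$S_\tau:=\eta\sum_{j=\tau}^T\|r_j\|\le\frac{\|\theta_\tau-z\|}{c}.$$

*Proof.* Write $s_\tau=\eta\|r_\tau\|$, $\ell_\tau=\|\theta_\tau-z\|$ and $S_{T+1}=0$. In both cases $c\le\beta$ and $\eta\beta(c+2\varepsilon)\le1$. In particular $\eta\mu\le1$, so summing (10) gives $\mu S_\tau\le\|r_\tau\|$. Since $\|r_\tau\|\le\beta\ell_\tau$, we also have $(c+2\varepsilon)s_\tau\le\ell_\tau$.

If $cS_{\tau+1}\le2\varepsilon s_\tau$, the last inequality gives $cS_\tau\le\ell_\tau$ directly. This covers $\tau=T$.

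Otherwise, the induction hypothesis gives $\ell_{\tau+1}\ge cS_{\tau+1}>2\varepsilon s_\tau$. The function $x\mapsto x^2-4\varepsilon s_\tau x$ is increasing for $x\ge2\varepsilon s_\tau$. Therefore (11) yields

$$\ell_\tau^2\ge c^2S_{\tau+1}^2+(2\mu-4\varepsilon c)s_\tau S_{\tau+1}+c^2s_\tau^2=c^2S_\tau^2.\qquad\square$$

*Proof of Theorem 1.* We have $D<R$, by Lemma 1(a) in the case $R=\infty$. Since $f$ is continuous on $\mathcal B$, a nearest solution $\theta^*$ exists.

Suppose $\theta_0,\dots,\theta_T\in\mathcal B$. For $\tau\le T$ and $M=\mathcal J[\theta_\tau,\theta^*]$,

$$\theta_{\tau+1}-\theta^*=(I-\eta M^TM)(\theta_\tau-\theta^*)+\eta(\mathcal J(\theta_\tau)-M)^Tr_\tau.$$

As $\|I-\eta M^TM\|\le1$, this step increases the distance to $\theta^*$ by at most $2\varepsilon\eta\|r_\tau\|$. Lemma 3 with $z=\theta^*$ then gives $\|\theta_{T+1}-\theta^*\|\le(1+2\varepsilon/c)D$. Hence $\theta_{T+1}\in\mathcal B$, and by induction all iterates lie in $\mathcal B$.

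Now (5) follows from (10). The step lengths are summable, so the iterates converge to a solution $\theta_\infty\in\mathcal B$. Lemma 3 gives

$$\|Q(\theta_\infty-\theta_0)\|\le\varepsilon\eta\sum_{\tau\ge0}\|r_\tau\|\le\frac{\varepsilon D}{c},$$

and (8) yields (6). □

The tradeoff between distance and residual stated in [10] also follows. For $\sigma=2\alpha$ and $\rho=1/6$, the second line of (13) gives $H\ge\|\bar g\|^2\ge5\varepsilon\|r\|\cdot\frac57\|g\|$. Dividing (12) by $2\|r\|$ and summing gives $\frac\alpha2\|\theta_\tau-\theta_0\|+\|r_\tau\|\le\|r_0\|$, where [10] has the coefficient $\alpha/5$.

**Sharpness:** The next theorem shows that the coefficient $2$, the order $1/(1-2\rho^2)$ and the threshold $1/\sqrt2$ cannot be improved. It also shows that the step size in case (ii) has the right order near the threshold.

**Theorem 2.** *Consider $C^\infty$ models satisfying Assumptions 1–3 with $\sigma=1$, $\beta=2$ and $R=\infty$.*

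*(a) Let $\rho<1/\sqrt2$ and $C<1/(1-2\rho^2)$. For every sufficiently small $\eta$, there is such a model with $\|\theta_\infty-\theta_0\|>CD$.*

*(b) Let $\rho>1/\sqrt2$. For every $\eta>0$, there is such a model on which the iterates are unbounded and the loss does not tend to zero.*

*(c) The conclusion of (b) also holds if $\rho<1/\sqrt2$ and $\eta\ge4(1-2\rho^2)$.*

Assumption 2 remains true when $\beta$ is increased, so (a) also applies to the step size $\eta=1/\beta^2$ with $\beta$ large.

*Proof.* We first show how to prescribe the Jacobian at isolated points. Let $z_0,z_1,\dots$ be finitely or infinitely many distinct points with no accumulation point. Let $B,A_0,A_1,\dots$ be matrices within $\rho'<\rho$ of a matrix $J_0$ of norm one.

For any $\delta>0$ there is a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and obeys $|t\zeta'(t)|\le\delta$. One can take a slowly varying function of $\log t$. Choose radii $t_j\le1$ so that the balls around the $z_j$ are disjoint, and define

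$$f(\theta)=B\theta+\sum_j\zeta\big(\|\theta-z_j\|/t_j\big)(A_j-B)(\theta-z_j). \tag{14}$$

Then $f(z_j)=Bz_j$ and $\mathcal J(z_j)=A_j$. At every point, $\mathcal J$ is within $2\delta$ of a convex combination of $B$ and some $A_j$. For small $\delta$ it is therefore within $\rho$ of $J_0$.

We take $\theta_0=0$, $y=1$, $A_0=J_0$ and $\rho'=\sin\omega$. We generate points by

$$\theta_{\tau+1}=\theta_\tau+\eta A_\tau^T(y-B\theta_\tau)$$

and use them as the $z_j$, so that they become the gradient descent iterates of (14).

(a) Let $n=1$, $p=2$ and $J_0=(1,0)$. The vectors

$$a=\cos\omega\,(\cos\omega,\sin\omega)^T,\qquad b=\cos\omega\,(\cos\omega,-\sin\omega)^T$$

are at distance $\sin\omega$ from $J_0^T$, and $\langle a,b\rangle=\cos^2\omega\cos2\omega>0$. Put $B=b^T$. Let $A_\tau=a^T$ for $1\le\tau<N$ and $A_\tau=b^T$ for $\tau\ge N$.

For $\eta<1$, the residuals are positive and decrease geometrically, and the first coordinate of $\theta_\tau$ strictly increases. We use only $\theta_0,\dots,\theta_{N-1}$ as centers in (14). Choose the balls to avoid the segment containing the later iterates. Choose them also to avoid $b/\|b\|^2$, which is not a center because its second coordinate is negative. This point is then a solution, so $D\le1/\|b\|$.

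As $N\to\infty$, the limit $\theta_\infty$ tends to

$$(\eta,0)^T+(1-\eta\cos^2\omega)\frac{a}{\langle a,b\rangle}.$$

As $\eta\to0$, the norm of this vector multiplied by $\|b\|$ tends to $1/\cos2\omega=1/(1-2\rho'^2)$. This exceeds $C$ when $\rho'$ is close to $\rho$.

In (b) and (c) we may assume $\eta\le1$, since otherwise the scalar model $f(\theta)=2\theta$ is already an example.

(b) Use the same vectors with $\omega=\pi/4$ and $N=\infty$. Now $\langle a,b\rangle=0$, so $r_\tau=1-\eta/2$ for all $\tau\ge1$. The iterates move to infinity in equal steps along $a$.

(c) Let $n=p=2$, and identify $\mathbb R^2$ with $\mathbb C$. Take $J_0=1$ and $B=A_\tau^T=e^{i\omega}\cos\omega$ for $\tau\ge1$. Then $r_1=1-\eta B\ne0$, and

$$r_{\tau+1}=(1-\eta e^{2i\omega}\cos^2\omega)\,r_\tau\qquad(\tau\ge1).$$

The multiplier has modulus greater than one when $\eta>2\cos2\omega/\cos^2\omega$. This holds for $\rho'$ close to $\rho$, because $1-\rho^2>1/2$. The points $\theta_\tau=(1-r_\tau)/B$, $\tau\ge1$, are then distinct and tend to infinity.

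It remains to make them distinct from $\theta_0$. Each equation $r_\tau=1$ is analytic in $\omega$ and fails at $\omega=0$, so only countably many values of $\omega$ must be avoided. □

A slightly smaller step size lets us reduce the gap between the upper and lower bounds to $O(\rho^4)$. The proof uses an invariant cone, a standard device in dynamical systems.

**Theorem 3.** *In case (i) of Theorem 1, suppose also that $\rho\le1/6$ and $\gamma=\eta\beta^2\le2/3$. Let $\nu=(1+\gamma)/(1-\gamma)$, and let $\psi'$ be the smallest positive root of*

$$F(x):=\frac{\rho^2}{\sin^2x}+\frac{\nu^2\rho^2}{\cos^2x}=1.$$

*Then*

$$\|\theta_\infty-\theta_0\|\le\frac{D}{\cos(\psi+\psi')}=\big(1+2\rho^2+O(\rho^4)\big)D.$$

As $\gamma\to0$, the angle $\psi'$ tends to $\frac12\arcsin2\rho$. At $\rho=1/6$, the factor is below $1.07$ for $\gamma\le1/2$ and below $1.0598$ for small $\gamma$. The lower bound of Theorem 2 is $18/17>1.0588$.

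*Proof.* The function $F$ decreases strictly until $\sin^2x=1/(1+\nu)\in[1/6,1/2]$, where it equals $\rho^2(1+\nu)^2\le1$. Thus $\psi'$ exists and is at most $\pi/4$. The equation $F(\psi')=1$ gives $\psi'=\rho+O(\rho^3)$, and hence the stated expansion.

We may assume $D>0$. Let $\Delta_\tau=\theta_\infty-\theta_\tau$, and let $\psi_*$ be the supremum of the angles between the nonzero $\Delta_\tau$ and the row space of $J_0$. By (7), it suffices to show $\psi_*\le\psi'$. Lemma 3 with $z=\theta_\infty$ gives

$$\|Q\Delta_\tau\|\le\varepsilon\eta\sum_{j\ge\tau}\|r_j\|\le\frac\varepsilon c\|\Delta_\tau\|,$$

so $\sin^2\psi_*\le1/9$. Suppose for contradiction that $\psi_*>\psi'$. Then $F(\psi_*)<1$, which means that

$$m:=\sqrt{\sigma^2-\nu^2\varepsilon^2/\cos^2\psi_*}>\frac{\varepsilon}{\sin\psi_*}.$$

We claim that $u=P\Delta_\tau$ and $r=r_\tau$ obey

$$\|u-\eta J_0^Tr\|\le\|u\|-\eta m\|r\|. \tag{15}$$

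By the polar decomposition, we can identify the row space isometrically with $\mathbb R^n$ so that $J_0$ acts as a symmetric matrix $A$ with $\sigma I\preceq A\preceq\beta I$. By (4),

$$r=Au+\xi,\qquad \|\xi\|\le\varepsilon\|\Delta_\tau\|\le\varepsilon\|u\|/\cos\psi_*.$$

The matrix $G=(A^2-m^2I)^{1/2}$ commutes with $A$, has norm at most $\beta$, and satisfies $\|Gu\|\ge\nu\|\xi\|$. Consequently

$$\eta\|Gr\|^2\le\gamma(\|Gu\|+\|\xi\|)^2\le\|Gu\|^2-\|\xi\|^2.$$

Using this and $A^2=G^2+m^2I$, we find

$$\begin{aligned}\|u-\eta Ar\|^2&=\|u\|^2-\eta\big(\|Au\|^2+\|r\|^2-\|\xi\|^2\big)+\eta^2\|Ar\|^2\\ &\le\|u\|^2-\eta\big(m^2\|u\|^2+\|r\|^2\big)+\eta^2m^2\|r\|^2\\ &\le(\|u\|-\eta m\|r\|)^2.\end{aligned}$$

Since $\eta m\|r\|\le\gamma\|\Delta_\tau\|\le\|u\|$, the claim (15) follows.

Now let $\omega=\arcsin(\varepsilon/m)<\psi_*$, and consider the 1-Lipschitz function

$$V(\Delta)=\|P\Delta\|\sin\omega-\|Q\Delta\|\cos\omega.$$

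The vector $\Delta_{\tau+1}$ is within $\eta\varepsilon\|r_\tau\|$ of $\Delta_\tau-\eta J_0^Tr_\tau$. By (15),

$$V(\Delta_{\tau+1})\le V(\Delta_\tau)-\eta m\|r_\tau\|\sin\omega+\eta\varepsilon\|r_\tau\|=V(\Delta_\tau).$$

As $\Delta_\tau\to0$, we conclude that $V(\Delta_\tau)\ge0$ for every $\tau$. This says that $\psi_*\le\omega$, a contradiction. □

**Consequences for generalization:** As discussed in [10], Rademacher complexity bounds can be stated in terms of the radius of a ball around $\theta_0$ that contains the trained model. No interpolating algorithm can achieve a radius below $D$. Under the hypotheses of [10], gradient descent comes within 13% of this radius without explicit regularization.

## IV. Neural Net Training and Remaining Challenges

Networks are usually trained with stochastic gradients, so we begin with the updates

$$\theta_{\tau+1}=\theta_\tau+\eta\,(r_\tau)_{i_\tau}\,\mathcal J(\theta_\tau)^Te_{i_\tau}. \tag{16}$$

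Here the $i_\tau$ are independent and uniform on $\{1,\dots,n\}$, and the $e_i$ are the coordinate vectors. Below, $C$ denotes absolute constants.

**Theorem 4.** *Let Assumptions 1–3 hold with $\rho\le1/6$ and $R>D$. Suppose the rows of $\mathcal J(\theta)$ have norm at most $b$ on $\mathcal B$, and let $\eta\le1/b^2$. The event $E$ that all iterates (16) stay in $\mathcal B$ has probability at least $1-CD^2/R^2$. Almost surely on $E$, the iterates converge to a solution, and*

$$\mathbb E\big[\mathbf 1_E\|r_\tau\|^2\big]\le4\beta^2D^2\Big(1-\frac{\eta\sigma^2}{16n}\Big)^\tau,$$

$$\mathbb E\big[\mathbf 1_E\big(\|\theta_\infty-\theta_0\|-D\big)\big]\le C\rho^2D.$$

*Proof.* We may assume $D>0$. Outside $\mathcal B$, replace $h$ by its composition with the projection onto $\mathcal B$, and use $J_0$ in place of $\mathcal J$ in (16). The modified $h$ is $\varepsilon$-Lipschitz everywhere, so Lemma 1 holds with $R=\infty$. The value of $D$ is unchanged, and the two processes agree until they leave $\mathcal B$. It is therefore enough to analyze the modified process.

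Let $z_\tau$ be a solution nearest to $\theta_\tau$, and put $\ell_\tau=\|z_\tau-\theta_\tau\|$. Lemma 1(a) and the Lipschitz bound give

$$\tfrac56\sigma\ell_\tau\le\|r_\tau\|\le2\beta\ell_\tau.$$

The vector $\mathcal J(\theta_\tau)(z_\tau-\theta_\tau)$ is within $2\varepsilon\ell_\tau\le\frac25\|r_\tau\|$ of $r_\tau$. Expand $\|\theta_{\tau+1}-z_\tau\|^2$ and take the conditional expectation over $i_\tau$. With $\delta=\eta\sigma^2/(16n)$, this gives

$$\mathbb E_\tau\ell_{\tau+1}^2\le\ell_\tau^2-\frac{\eta}{5n}\|r_\tau\|^2\le(1-\delta)\ell_\tau^2-\frac{\eta}{10n}\|r_\tau\|^2. \tag{17}$$

The stated rate follows. Telescoping (17) also gives

$$\frac\eta n\sum_\tau(1-\delta)^{-\tau}\,\mathbb E\|r_\tau\|^2\le10D^2.$$

By the Cauchy–Schwarz inequality, $S=\frac\eta n\sum_\tau\|r_\tau\|$ satisfies $\mathbb ES^2\le160D^2/\sigma^2$. In particular, the steps are almost surely summable and the iterates converge to a solution.

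Let $w_\tau=Q(\theta_\tau-\theta_0)$. The norms of the conditional means of its increments sum to at most $\varepsilon S$. The second moments of its increments sum to at most

$$\frac{\eta^2\varepsilon^2}{n}\sum_\tau\mathbb E\|r_\tau\|^2\le10\eta\varepsilon^2D^2\le10\rho^2D^2,$$

where we used $\sigma\le b$. Doob's inequality for the martingale part now yields

$$\mathbb E\sup_\tau\|w_\tau\|^2\le C\rho^2D^2. \tag{18}$$

By (8),

$$0\le\|\theta_\infty-\theta_0\|-D\le(\rho D+\|w_\infty\|)^2/D,$$

so (18) proves the distance bound.

Finally, (8) applied to $z_\tau$ gives $\|\theta_\tau-\theta_0\|\le C(D+\|w_\tau\|+\ell_\tau)$. The bound on $\mathbb P(E)$ follows from Markov's inequality applied to (18) and the maximal inequality for the nonnegative supermartingale $\ell_\tau^2$. □

We next apply Theorem 1 to the network (3) with $\phi(t)=\max(t,0)$, training only $W$. Let $X\in\mathbb R^{n\times d}$ have unit-norm rows $x_i^T$, and let $k$ be even. We use the symmetric initialization of [4]. The first $k/2$ rows of $W_0$ are independent $\mathcal N(0,I_d)$ vectors with output weights $1/\sqrt k$. The other rows repeat them with output weights $-1/\sqrt k$, so that $f(W_0)=0$. The data enter through the usual tangent kernel.

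**Assumption 4.** *With $g\sim\mathcal N(0,I_d)$ and $\odot$ the entrywise product, the matrix*

$$K=\mathbb E[\phi'(Xg)\phi'(Xg)^T]\odot XX^T$$

*satisfies $K\succeq\lambda I$ for some $\lambda>0$.*

**Theorem 5.** *Let Assumption 4 hold, fix $\rho\in(0,1/6]$, and put $t=\rho^2\lambda/(6\|X\|^2)$. Suppose that*

$$k\ge\frac{25\,y^TK^{-1}y}{t^3}\qquad\text{and}\qquad\eta\le\frac1{\|X\|^2}.$$

*Then, with probability at least $1-2ne^{-kt/6}$, gradient descent obeys $\|r_\tau\|\le(1-\eta\lambda/5)^\tau\|y\|$ and*

$$\|W_\infty-W_0\|_F\le(1+5\rho^2)\min_{f(W)=y}\|W-W_0\|_F.$$

*Proof.* We may assume $y\ne0$. We verify Assumptions 1–3 along the lines of [13]. Let $w_j$ be the rows of $W$ and $\Lambda_j=\operatorname{diag}(\phi'(Xw_j))$. Then

$$\mathcal J(W)\mathcal J(W)^T=\frac1k\sum_j\Lambda_jXX^T\Lambda_j,$$

so we can take $\beta=\|X\|$.

The matrix Chernoff bound [14] states that an average of $N$ i.i.d. positive semidefinite matrices, with mean $I_n$ and norm at most $L$, dominates $I_n/2$ except with probability $ne^{-N/(8L)}$. Apply it to $K^{-1/2}\Lambda_jXX^T\Lambda_jK^{-1/2}$ at initialization, with $N=k/2$ and $L=\|X\|^2/\lambda$. Except with probability $ne^{-kt/6}$, we get $J_0J_0^T\succeq K/2$. We can then take $\sigma^2=\lambda/2$, and $\|J_0^\dagger y\|^2\le2y^TK^{-1}y$. The radius $R=5\sqrt{y^TK^{-1}y}$ exceeds $\frac83\cdot\frac65\|J_0^\dagger y\|$, which is enough for case (i) of Theorem 1.

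By the scalar Chernoff bound, except with probability $ne^{-kt/6}$, each input has at most $2kt$ initial preactivations in $[-t,t]$. If $\|W-W_0\|_F\le R$, at most $R^2/t^2\le kt$ rows have moved by more than $t$. Hence each row of

$$Z=\phi'(XW^T)-\phi'(XW_0^T)$$

has at most $3kt$ nonzero entries. Schur's inequality $\|A\odot B\|\le\|B\|\max_iA_{ii}$ for positive semidefinite $A,B$ gives

$$\|\mathcal J(W)-J_0\|^2=\tfrac1k\|ZZ^T\odot XX^T\|\le3t\|X\|^2=\rho^2\sigma^2.$$

Theorem 1 now applies, with $\mu\ge5\lambda/24$ and $\Gamma^2\le10\rho^2$. □

**Discussion:** For $\|y\|^2=n$ and constant $\rho$, the width required in Theorem 5 is $O(n\|X\|^6/\lambda^4)$. This is the order at which [13] proves convergence from an independent initialization. What is new is the conclusion: the trained network is within a factor $1+5\rho^2$ of the closest interpolating network. With the same $\beta$ and $\sigma$, the theorem of [10] gives a factor of at least $20\sqrt{n/d}$.

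Some questions remain. Theorems 2 and 3 leave a gap of order $\rho^4$ in the worst-case ratio, and we have not optimized the constants for stochastic updates. We also do not address the question raised in [10] of whether $kd\gtrsim n$ parameters suffice for training. It would be interesting to know whether gradient descent still finds a nearly closest solution in networks that are too narrow for Assumption 3 to hold.
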